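# Chattering in Time-Optimal Safe Parking of Small Force-Controlled Mobile Robots among Curved Obstacles

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the fastest safe way to park a force-controlled nonholonomic mobile robot with bounded wheel torques. In the empty plane, the optimal rest-to-rest torques switch finitely many times. We prove that curved obstacles destroy this property. The obstacles are finitely many disjoint compact convex sets with smooth, positively curved boundaries, and the robot is sufficiently small relative to the scene. Suppose that an obstacle blocks the segment from the start to the target, and that neither endpoint lies on an explicit exceptional curve, which is empty for circular obstacles. Then, for all initial and final headings, *every* time-optimal safe maneuver touches an obstacle at infinitely many isolated instants. These instants accumulate at an arc along which the robot slides on the obstacle, and one wheel torque switches infinitely often between its limits. If the segment is clear of the obstacles, the number of switchings is finite.

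## 1 Introduction

Optimal motions of wheeled vehicles have been studied since the work of Dubins [1]. For the classical kinematic models, an optimal path can be assembled from finitely many elementary arcs [1–3]. These results underlie many planners based on motion primitives.

The problem is harder when the inputs are wheel torques. For the differential drive with bounded wheel accelerations, bang-bang motions made of clothoids and involutes were investigated in [4–6]. Souères and Boissonnat [7] pointed out that even the finiteness of the number of switchings was unknown. Ruiz [8] recently obtained finiteness for rest-to-rest motions without obstacles.

In applications, the robot must also be safe. Control barrier functions (CBFs) [9] enforce obstacle avoidance by feedback, and Han and Wang [10] and Wang, Han, and Wang [11] used them to park the force-controlled robot. The latter work stresses the conflict between performance and safety and leaves input saturation open. This raises a basic question: what does the best safe parking maneuver look like when the torques are bounded?

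Infinitely many switchings in finite time, known as chattering, are a classical phenomenon in optimal control [12]. Sussmann [13] found chattering extremals for a constant-speed car with bounded angular acceleration. Robbins [14] discovered that a state constraint of third order can produce infinitely many contacts before a boundary arc. Related results for integrator chains are given in [15]. The local mechanism in our problem is that of Robbins. It does not by itself determine the behavior of global minimizers, since these might have no boundary arc, or might enter one after finitely many switchings.

In this paper, we exclude both possibilities. For a sufficiently small robot among smooth, positively curved convex obstacles, we show that every optimal maneuver chatters whenever the direct route is blocked and the endpoints avoid an explicit curve (Theorem 1). No condition is imposed on the headings, and no structure is assumed for the optimal control. To our knowledge, this is the first proof that minimum-time motions of this robot can chatter. The proof has two main steps. An iterated cut-and-paste argument, in the style of De Giorgi, shows that the robot follows the obstacle exactly for a positive time. We then integrate the maximum principle backward from this arc and show that a regular entry would require more braking than an optimal maneuver can afford. We do not compute the smallness threshold, and we do not treat polygonal obstacles.

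Section 2 collects the preliminaries. Section 3 formulates the problem and proves the main results, and Section 4 concludes. Two longer arguments are placed in the appendices.

## 2 Preliminaries on State-Constrained Optimal Control

*Notation:* For a heading $\theta$, let $e=(\cos\theta,\sin\theta)$ and $e^\perp=(-\sin\theta,\cos\theta)$. The letters $C,c$ denote positive constants that may change from line to line, and $f\asymp g$ means $cg\le f\le Cg$.

Consider a smooth system $\dot z=f(z,a)$, with $a$ in a compact set, subject to a smooth constraint $h_0(z)\ge0$. We use the following maximum principle [16, Ch. 9]. If a trajectory joins two given states in minimum time, then there are a number $\lambda_0\ge0$, a nonnegative measure $\nu$ supported on $\{t:h_0(z(t))=0\}$, and a covector $p$ of bounded variation, not all zero, such that
$$dp=-\partial_z(p\cdot f)\,dt-\nabla h_0\,d\nu .$$
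Moreover, for almost every $t$, the control maximizes $p\cdot f$, and the maximum equals $\lambda_0$.

The next lemma will join a safe path to an obstacle. It requires no bound on second derivatives.

**Lemma 1.** *Let $f\in C^2[0,4]$ satisfy $0\le f\le1$ and $|f'|\le1$. There are $s_0\in[0,4]$ and a smooth $g\ge0$ on $[s_0,5]$ that agrees with $f$ to second order at $s_0$, vanishes near $5$, and has $C^3$ norm bounded by an absolute constant.*

*Proof.* Fix a smooth $\chi_1\ge0$ that is positive exactly on $(1,3)$. Let $\alpha\ge 0$ be the largest number with $\alpha\chi_1\le f$, so that $\alpha\le 1/\chi_1(2)$. The function $d=f-\alpha\chi_1\ge0$ vanishes at some $s'\in[1,3]$, where $d'=0$ and $d''\ge0$. Also $|d'|\le C_1$ for an absolute constant $C_1$.

Let $s_0$ be the first point $s\ge s'$ with $d''(s)\le C_1$. Then $s_0\le s'+1$, and $d,d',d''$ are nonnegative and bounded at $s_0$. Let $Q$ be the quadratic Taylor polynomial of $d$ there. Take $g=\alpha\chi_1+\chi_2Q$, where $\chi_2\ge0$ is a fixed cutoff equal to $1$ on $[0,4]$ and to $0$ near $5$. ∎

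## 3 Problem Formulation and Main Results

We use the robot model of [11], with position $P\in\mathbb R^2$:
$$\dot P=ve,\qquad \dot\theta=\omega,\qquad m\dot v=\frac{\tau_l+\tau_r}{r},\qquad I_z\dot\omega=\frac{2R(\tau_l-\tau_r)}{r}.$$
We impose $|\tau_l|,|\tau_r|\le\bar\tau$ and choose the time unit so that $2\bar\tau/(mr)=1$. With $a_1=\tau_l/\bar\tau$, $a_2=\tau_r/\bar\tau$, and $b=I_z/(2mR)$, the kinetics become
$$w_1=v+b\omega,\qquad w_2=v-b\omega,\qquad \dot w_k=a_k\in[-1,1].\tag{1}$$
We call $w_1,w_2$ the wheel speeds. The length $b$ measures the size of the robot. Magnifying the scene by a factor $\Lambda$ is equivalent to replacing $b$ by $b/\Lambda$.

**Assumption 1.** The obstacles are finitely many pairwise disjoint compact convex sets whose boundaries are smooth curves of positive curvature.

A motion is *safe* if $P$ never enters the interior of an obstacle. A *maneuver* is a safe motion on $[0,T]$, with measurable controls, from rest at a pose $(P_0,\theta_0)$ to rest at a pose $(P_f,\theta_f)$. It is *optimal* if $T$ is minimal. We always take $P_0,P_f$ outside the closed obstacles. The pair $(P_0,P_f)$ is *blocked* if the segment between them meets the interior of an obstacle, and *clear* if it meets no obstacle. A *contact* is a time at which $P$ lies on an obstacle boundary. The robot *slides* on an interval consisting of contacts.

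Let $\Gamma(\sigma)$ parametrize the boundaries by arclength, with curvature $\kappa>0$ and outward normal $N$. The exceptional curve is
$$\mathcal E=\Big\{\Gamma(\sigma)+\frac{\kappa(\sigma)}{2\kappa'(\sigma)}\Gamma'(\sigma):\ \kappa'(\sigma)\ne0\Big\}.$$
It is a closed set of measure zero, and it is empty for circular obstacles.

**Definition 1.** A maneuver *chatters* if it, or its time reverse, admits times $t_1<t_2<\cdots\to t^*<t^{**}$ with the following properties.

1. The contacts in $[t_1,t^*)$ are exactly the $t_n$, and the robot slides on $[t^*,t^{**}]$ with nonzero speed.
2. One wheel torque is saturated and constant on $[t_1,t^{**}]$.
3. On each $(t_n,t_{n+1})$, the other torque is bang-bang and takes both extreme values. On $(t^*,t^{**})$, it is unsaturated.

Our main result, Theorem 1, concerns small $b$, and we prove it along sequences. Until its statement, we fix the obstacles and a sequence of optimal maneuvers with $b\to0$. The headings are arbitrary, and the endpoints converge to distinct points outside the obstacles. Constants are uniform along the sequence, and $o(1)$ refers to $b\to0$. We pass to subsequences and discard finitely many terms without comment.

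### 3.1 Comparison with the shortest path

Let $D$ be the length of a shortest safe planar path from $P_0$ to $P_f$. Such a path is a $C^1$ concatenation of finitely many segments and boundary arcs. Since a maneuver starts and ends at rest,
$$|w_1|,\ |w_2|,\ |v|\ \le\ \bar w(t):=\min(t,T-t).\tag{2}$$

**Proposition 1.** *For small $b$, optimal maneuvers exist and satisfy*
$$D\le\int_0^T|v|\,dt\le\int_0^T\bar w\,dt=\frac{T^2}{4}\le D+Cb^{2/3}.\tag{3}$$

*Proof.* See Appendix A. ∎

The function $\bar w-|v|\ge0$ is $2$-Lipschitz, so (3) shows that it tends to zero uniformly. Using the symmetry $(\theta,w_1,w_2)\mapsto(\theta+\pi,-w_2,-w_1)$, we may assume that $v$, $w_1$, and $w_2$ all equal $\bar w+o(1)$. The paths converge uniformly to a shortest safe path, traversed with the limiting speed $\bar w$.

Suppose now that the limiting endpoints are blocked and lie outside $\mathcal E$. Then the limit path is not straight. After reversing time if necessary, its maximal initial segment has length $s_A$ less than half the total length. At time $t_A=\sqrt{2s_A}$, the limit enters a boundary arc. After a reflection, it follows this arc counterclockwise.

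Near the arc, write $P=\Gamma(\sigma)+yN(\sigma)$, and let $\beta$ be the direction of $\Gamma'(\sigma)$ minus $\theta$. Then
$$\dot y=v\sin\beta,\qquad \dot\sigma=\frac{v\cos\beta}{1+\kappa y},\qquad\dot\beta=\kappa\dot\sigma-\omega,\tag{4}$$
$$\ddot\beta=\kappa\dot v+\kappa'v^2-\dot\omega+O\big(y+|\beta|(1+|\dot\beta|)\big).\tag{5}$$

The condition $P_0\notin\mathcal E$ gives $\kappa+\kappa't_A^2\ne0$ at the entry point. Let $\varsigma=\pm1$ be its sign. Fix $t_B>t_A$, with $t_B<\lim T/2$, so close to $t_A$ that the limit stays on the arc and turns by less than $\pi/2$ during $[t_A,t_B]$, and that
$$\varsigma\big(\kappa(\sigma)+\kappa'(\sigma)v^2\big)\ge c\tag{6}$$
for all $\sigma$ near this piece of arc and all $v$ near $[t_A,t_B]$. Let $I_0$ be the middle third of $[t_A,t_B]$. This setting is assumed in Propositions 2–5.

**Proposition 2.** *We have $y,\beta\to0$ uniformly on $I_0$, for a suitable lift of $\beta$, and*
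$$\int_0^{t_B}(2-a_1-a_2)\,dt\le Cb^{2/3},\qquad\int_{I_0}(y+\beta^2)\,dt\le Cb^{2/3}.\tag{7}$$

*Proof.* The first integral equals $2(t_B-v(t_B))$. The function $t-v(t)$ is nondecreasing, and its integral over $[t_B,T/2]$ is at most $Cb^{2/3}$ by (3). This proves the first bound. It also gives $|\omega|\le Cb^{-1/3}$ on $[0,t_B]$.

Let $J$ be either outer third of $[t_A,t_B]$, and let $\eta=\min_Jy=o(1)$. Fix a smooth bump $0\le\chi\le1$ supported in $J$, and let $u$ be the outward normal at the entry point. The path $P-\eta\chi u$ is safe. Its length exceeds that of $P$ by at most
$$-\eta\int_J\dot\chi\,u\cdot e\,dt+C\eta^2 .$$
Now $e=\dot P/v$ converges weakly to the limit tangent $e_\infty$. Hence the integral tends to $-\int_J\chi\,u\cdot\dot e_\infty\,dt>0$. By (3), no safe path is shorter than $P$ by more than $Cb^{2/3}$, so $\eta\le Cb^{2/3}$.

Between the two minimizing times, compare $P$ with the path consisting of a normal segment, a boundary arc, and another normal segment. This gives $\int(v-\dot\sigma)\,dt\le Cb^{2/3}$, and so
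$$\int_{I_0}(y+1-\cos\beta)\,dt\le Cb^{2/3}.$$
Since $|\dot\beta|\le Cb^{-1/3}$, a value of $\beta$ at a fixed distance from $2\pi\mathbb Z$ would contribute at least $cb^{1/3}$ to this integral. Thus $\beta\to0$, and the second bound follows. ∎

### 3.2 Existence of a sliding arc

Set $(i,j)=(1,2)$ if $\varsigma=1$, and $(i,j)=(2,1)$ if $\varsigma=-1$. Thus $w_i=v+\varsigma b\omega$. Along any path with curvature $\tilde\kappa$, we have $\omega=\tilde\kappa v$, and hence
$$(1+\varsigma b\tilde\kappa)\,\dot\omega=\tilde\kappa a_i+\tilde\kappa'v^2,\qquad a_j=a_i-2\varsigma b\dot\omega.\tag{8}$$
By (6), sliding with $a_i=1$ is admissible and has $|a_j|<1$. Moreover, every motion near the arc satisfies
$$\int w_i\,dt=\Delta\sigma+\varsigma b\,\Delta\theta+X,\qquad X:=\int v\Big(1-\frac{\cos\beta}{1+\kappa y}\Big)dt,\tag{9}$$
where $\Delta$ denotes the increment. When $y$ and $\beta$ are small, $X\asymp\int(y+\beta^2)\,dt$.

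Sliding therefore shortens the travel of wheel $i$. An accelerating robot that takes this shortcut arrives earlier but at a lower speed. The next result shows that the gain in time outweighs the loss of speed. Its proof uses the familiar fact that acceleration bounds along a fixed path are linear in the squared speed [17].

**Proposition 3.** *Let $\hat t\in[t_A/2,t_B]$. Suppose that a safe motion from the initial state reaches the pose $(P,\theta)(\hat t)$ at time $\hat t-x$, with wheel speeds $\rho w_1(\hat t)$ and $\rho w_2(\hat t)$, where*
$$\rho w_i(\hat t)=w_i(\hat t)-x-\delta,\qquad x>0,\quad\delta\ge0.$$
*If $x+\delta$ is smaller than a fixed constant, then $x\le C\delta$.*

*Proof.* For $t\ge\hat t$, define
$$\zeta(t)=\exp\Big(-\int_{\hat t}^t\frac{2}{\bar w}\Big),\qquad\text{so that}\qquad\int_{\hat t}^T\zeta\,dt=\hat t\Big(1-\frac{4\hat t}{3T}\Big).\tag{10}$$
Follow the remaining poses of the optimal maneuver with all speeds multiplied by $\sqrt{q(t)}$, where $q=1-(1-\rho^2)\zeta$. The new controls are
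$$qa_k+\tfrac12\dot qw_k=qa_k+(1-q)\,w_k/\bar w,$$
which lie in $[-1,1]$ by (2). By convexity, $q^{-1/2}-1\le(\rho^{-1}-1)\zeta$. The extra time needed is thus at most
$$(x+\delta)\,\frac{\hat t}{\rho w_i(\hat t)}\Big(1-\frac{4\hat t}{3T}\Big)\le(1-c)(x+\delta),$$
because $w_i(\hat t)=\hat t+o(1)$. Optimality requires this quantity to be at least $x$. ∎

**Proposition 4 (Sliding).** *There is a closed interval $I_*\subset I_0$, of length at least $|I_0|/2$, on which the robot slides with $a_i=1$.*

*Proof.* See Appendix B. ∎

### 3.3 Chattering at the junction

Let $(\mu,\lambda,\phi_1,\phi_2)$ be the covector associated with $(P,\theta,w_1,w_2)$, and put $n=\mu\cdot e^\perp$. The maximum principle gives $a_k\phi_k=|\phi_k|$ and
$$d\mu=-N\,d\nu,\qquad\dot\lambda=-vn,\qquad\dot\phi_{1,2}=-\tfrac12\big(\mu\cdot e\pm\lambda/b\big),\tag{11}$$
$$|\phi_1|+|\phi_2|-w_1\dot\phi_1-w_2\dot\phi_2=\lambda_0.\tag{12}$$
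All contacts lie in an interval $(c,T-c)$ on which $v,w_1,w_2>0$. Hence $e\perp N$ at each contact. It follows that $\mu\cdot e$ is absolutely continuous with derivative $\omega n$, and that
$$\ddot\phi_1=\frac{w_2\,n}{2b},\qquad\ddot\phi_2=-\frac{w_1\,n}{2b}.\tag{13}$$

The function $S=w_1\phi_1+w_2\phi_2$ vanishes at $0$ and $T$ and satisfies
$$\dot S=2(|\phi_1|+|\phi_2|)-\lambda_0.\tag{14}$$
If $\lambda_0=0$, then $\phi_1=\phi_2\equiv0$. By (11) and (13), $\lambda$ and $\mu$ then vanish on $(c,T-c)$, so $\nu=0$ and all multipliers vanish. We may therefore take $\lambda_0=1$. These facts hold whether or not the pair is blocked.

Let $t^*$ be the left end of the maximal sliding interval containing $I_*$. The limit path is off this obstacle just before $t_A$, so $t^*\ge t_A-o(1)$.

**Proposition 5.** *We have $\phi_i(t^*)>0$ and $(\mu\cdot e)(t^*)>0$. Moreover, every interval $(t^*-\eta,t^*)$ contains a contact.*

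*Proof. Step 1: the multipliers on the sliding arc.* On $I_*$ we have $|a_j|<1$, so $\phi_j\equiv0$. Equations (11)–(13) then give a constant $M$ with
$$\mu=Me,\qquad\lambda=\varsigma bM,\qquad\dot\phi_i=-M,\qquad Mw_i+\phi_i=1,\tag{15}$$
and $\phi_i\ge0$. Let $\hat t$ be the right end of $I_*$. By (2) and (14), $\dot S\ge2S/\bar w-1$, that is, $\frac{d}{dt}(\zeta S)\ge-\zeta$. Integrating and using (10), we obtain
$$\phi_i(\hat t)\,w_i(\hat t)\le\hat t\Big(1-\frac{4\hat t}{3T}\Big).$$
Hence $\phi_i(\hat t)\le1-c$, and $M\asymp1$.

Going backward along the sliding arc, $\phi_i$ increases. So $a_i=1$ and (15) persist down to $t^*$. Since $\hat t-t^*\ge c$, we have $F:=\phi_i(t^*)\asymp1$.

*Step 2: the backward equations.* Suppose that some interval $(t^*-\eta,t^*)$ contains no contact. By (11), $n(t^*-)=-\nu(\{t^*\})$.

If this number is negative, (13) determines the control just before $t^*$. It is $(a_1,a_2)=(1,1)$ when $\varsigma=1$, and $(-1,1)$ when $\varsigma=-1$. In both cases (5) and (6) give $\ddot\beta>0$. As $y=\beta=\dot\beta=0$ at $t^*$, this forces $y<0$ just before $t^*$, which is impossible. Thus $\nu(\{t^*\})=0$.

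Let $s=t^*-t$, and let primes on $\psi,\beta,\phi_k$ denote $d/ds$. Put
$$V=v(t^*),\quad W=\omega(t^*),\quad\psi(s)=\theta(t^*)-\theta(t^*-s),\quad\xi(s)=\int_0^sv\sin\psi\,ds.$$
Here $V,W\asymp1$ and $\psi'=\omega$. Up to the first contact with $s>0$, equations (11) and (13) give
$$\phi_i'=\frac M2\Big(\cos\psi+1+\frac{\varsigma\xi}b\Big),\quad\phi_j'=\frac M2\Big(\cos\psi-1-\frac{\varsigma\xi}b\Big),\quad\phi_j''=-\frac{\varsigma Mw_i}{2b}\sin\psi.\tag{16}$$
We follow these equations through at most three arcs, and check on each that no contact occurs.

*Step 3: a short arc, present only if $\varsigma=1$.* Initially $\psi>0$, so $\phi_2<0$ and $(a_1,a_2)=(1,-1)$. Then $v=V$ and $\psi=Ws-s^2/(2b)$. With $s=bu$ and $u$ bounded,
$$\xi=Vb^2\Big(\frac{Wu^2}2-\frac{u^3}6+o(1)\Big),\qquad\phi_2=-\frac{MVb^2}2\Big(\frac{Wu^3}6-\frac{u^4}{24}+o(1)\Big).$$
For $0<u\le2W$ we have $\xi>0$, and hence $\phi_2<0$. The first zero of $\phi_2$ is therefore at $u=4W+o(1)$. At that point $\phi_2'>0$, $\psi<0$, and $\psi'=-3W+o(1)$.

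On this arc, (5) gives $\beta''=-1/b+O(1)$. Thus $\beta<0$, and $y$ increases with $s$.

*Step 4: an arc with $a_1=a_2=1$.* This arc follows the previous one if $\varsigma=1$, and starts at $s=0$ if $\varsigma=-1$. On it, $\psi'$ is a constant $W_1$, equal to $-3W+o(1)$ in the first case and to $W$ in the second. In both cases $\varsigma\psi<0$, so $\phi_j$ is convex and stays positive. With $s=b^{1/3}u$ and $u$ bounded,
$$\varsigma\xi=-b^{2/3}\Big(\frac{V|W_1|u^2}2+o(1)\Big),\qquad\phi_i=F-\frac{MV|W_1|u^3}{12}+o(1).$$
So $\phi_i$ first vanishes at some $s_1\asymp b^{1/3}$, and $\varsigma\xi(s_1)\le-cb^{2/3}$.

If $\varsigma=1$, then $\beta'=-4W+o(1)$ on this arc. Hence $y$ increases, and $y(s_1)\asymp b^{2/3}$. If $\varsigma=-1$, then $\beta''<0$ by (5) and (6), and again $y$ increases.

*Step 5: a braking arc.* Let $0\le s-s_1\le\eta_1b^{5/9}$, where $\eta_1$ is a small constant. Since $|\dot\omega|\le1/b$,
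$$|\psi|,\ |\beta|\le Cb^{1/3}+\eta_1^2b^{1/9}.$$
Therefore $\xi$ and $y$ change by at most $C(b^{8/9}+\eta_1^3b^{2/3})$. For small $\eta_1$, (16) shows that $\phi_i'$ stays negative. Hence $\phi_i<0$ and $\phi_j=F-\phi_i+o(1)>0$, so $a_i=-1$ and $a_j=1$.

No contact interrupts this arc. If $\varsigma=1$, this follows from $y(s_1)\asymp b^{2/3}$. If $\varsigma=-1$, then $\beta''=-1/b+O(b^{-4/9})<0$, so $y$ keeps increasing.

We conclude that
$$\int_0^{t^*}(1-a_i)\,dt\ge2\eta_1b^{5/9}.$$
Since $5/9<2/3$, this contradicts (7). ∎

We can now state the main result.

**Theorem 1.** *Let Assumption 1 hold, and let $\mathcal K$ be a compact set of pairs of distinct positions outside the obstacles.*

*(i) Suppose that every pair in $\mathcal K$ is blocked and has both points outside $\mathcal E$. Then there is $b_0>0$ such that, for all $0<b<b_0$, all pairs in $\mathcal K$, and all headings $\theta_0,\theta_f$, optimal maneuvers exist and every one of them chatters.*

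*(ii) Suppose that every pair in $\mathcal K$ is clear. Then there is $b_0>0$ such that, for all $0<b<b_0$, all pairs in $\mathcal K$, and all headings, every optimal maneuver is bang-bang with finitely many switchings.*

*Proof.* If either statement failed, there would be a sequence of counterexamples with $b\to0$ and convergent endpoints. It therefore suffices to prove the conclusions along a subsequence of such a sequence.

(i) Fix a member of the sequence for which Propositions 2–5 hold. Near $t^*$ we have $a_i=1$, $\omega>0$, and $\mu\ne0$. At a contact $t'<t^*$ close to $t^*$, safety gives $\beta=0$ and $\dot\beta\ge0$.

Suppose that $\dot\beta(t')=0$. Then the robot could slide from its state at $t'$ to the pose at $t^*$, with $a_i=1$. By the maximality of the sliding interval, the original motion has $X>0$ on $[t',t^*]$. By (9), the sliding motion arrives earlier by some small $x>0$, with the same curvature and with $w_i$ smaller by $x$. This contradicts Proposition 3 with $\delta=0$.

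Thus $\dot\beta>0$ at these contacts, and they are isolated. By Proposition 5, they form a sequence increasing to $t^*$.

Between two consecutive contacts, $\mu$ is constant and $\theta$ increases strictly by a small amount. So $n$ has at most one zero there. By (13), $\phi_j$ has finitely many zeros, and $a_j$ is bang-bang. At both contacts $\beta=0$ and $\dot\beta>0$, so $\ddot\beta$ takes both signs in between. By (5) and (6), near $t^*$ the sign of $\ddot\beta$ is $\varsigma$ when $a_j=1$ and $-\varsigma$ when $a_j=-1$. Hence both values occur. The remaining requirements of Definition 1 hold with $t^{**}=\max I_*$, by Step 1 above.

(ii) The limit path is the segment, so for small $b$ there are no contacts and $\mu$ is constant. Fix a time and one side of it. By (12), some pair $(\phi_k,\dot\phi_k)$ is nonzero at that time, say for $k=2$. On a small open interval on the chosen side, $a_2=\pm1$ is then constant, $w_2\ne0$, and $\theta$ is convex or concave. After shrinking the interval, $\theta$ is constant or strictly monotone.

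If $\theta$ is constant, then $a_1=a_2$. If it is strictly monotone and $\mu\ne0$, then (13) makes $\phi_1$ strictly convex or concave on a smaller interval, and hence nonzero on a still smaller one. If $\mu=0$, then $\phi_1$ is affine and $\phi_1+\phi_2$ is constant. In that case $\phi_1\equiv0$ is impossible, because $\phi_2$ would be a nonzero constant and wheel 2 could not return to rest.

Thus the control is constant and saturated on each side of every time. Compactness of $[0,T]$ finishes the proof. ∎

**Remark 1.** Part (ii) is the obstacle-free finiteness property, for which we refer to [8]. It is included to show that the obstacle causes the chattering. In part (i), one optimal torque has infinite total variation. Consequently, no finite concatenation of smooth motion primitives is optimal, even if boundary-following arcs are added to the clothoids and involutes.

**Remark 2.** A single circular obstacle suffices. For any fixed robot and torque bound, every blocked scene with circular obstacles produces chattering once it is magnified enough, and the chattering persists under small changes of both poses. The barrier $h_0-l_vv^2-l_\omega\omega^2$ of [11] permits contact only at rest, so its safe set contains none of these optimal maneuvers.

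## 4 Conclusions

We have shown that obstacle avoidance changes the structure of minimum-time parking for a sufficiently small torque-limited robot. Among smooth, positively curved convex obstacles, a clear route is traversed with finitely many switchings. A blocked route, with endpoints off an explicit curve, forces a sliding arc and infinitely many contacts and switchings. It remains open to determine the threshold $b_0$ and to decide what happens above it.

## Appendix A: Proof of Proposition 1

We construct a maneuver of duration at most $2\sqrt D+Cb^{2/3}$. Existence then follows from Filippov's theorem [16], and (3) follows from (2).

Let $\gamma$ be a shortest path, parametrized by arclength and extended linearly beyond its ends. Its second derivative is bounded and has bounded variation. Extend $N$ to a smooth vector field that equals the gradient of the signed distance near the boundaries and vanishes near the endpoints. The curve $\gamma+b^{2/3}N(\gamma)$ has clearance at least $b^{2/3}$.

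Convolve this curve with an even mollifier of width $b^{1/2}$. This fixes the endpoints and moves other points by $O(b)$, so the result is safe. Its length is at most $D+Cb^{2/3}$, and its curvature satisfies
$$|\tilde\kappa|\le C,\qquad|\tilde\kappa'|\le Cb^{-1/2},\qquad\int|\tilde\kappa'|\,ds\le C.$$

Next we match the headings. In complex coordinates in which the curve starts along the positive real axis, replace its beginning by
$$u\mapsto u\exp\big(\mathrm i\,\theta_0\,\chi(u/b^{2/3})\big).$$
Here $|\theta_0|\le\pi$, and $\chi$ is a fixed cutoff equal to $1$ near $0$ and to $0$ beyond $1$. Treat the other end in the same way. These two pieces have length $O(b^{2/3})$, and on them $|\tilde\kappa|\le Cb^{-2/3}$ and $|\tilde\kappa'|\le Cb^{-4/3}$.

Let $D'\le D+Cb^{2/3}$ be the new length. Put $d(s)=\min(s,D'-s)$ and $g=b|\tilde\kappa|+2b|\tilde\kappa'|d$. Then $g\le Cb^{1/3}$ and $\int g\,ds\le Cb$. Drive along the curve with
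$$\frac{v^2}2=\min\Big(\int_0^s(1-g),\ \int_s^{D'}(1-g)\Big).$$
Since $\dot\omega=\tilde\kappa\dot v+\tilde\kappa'v^2$ and $v^2\le2d$, we have $|\dot v|+b|\dot\omega|\le1$. This is exactly the constraint in (1). Also $v^2/2\ge d-C\min(b^{1/3}d,b)$. The duration is therefore at most
$$2\sqrt{D'}+C\int_0^{D'}\min(b^{1/3}d,b)\,d^{-3/2}\,ds\le2\sqrt D+Cb^{2/3}.\qquad∎$$

## Appendix B: Proof of Proposition 4

For an interval $I\subset I_0$, let
$$B(I)=\int_I(y+\beta^2+1-a_i)\,dt.$$
By (7), $B(I_0)\le\varepsilon_0:=Cb^{2/3}$. We prove the following for small $b$, with all constants independent of $\varepsilon$ and $I$.

**Claim.** *Let $0<\varepsilon\le\varepsilon_0$ and $L=\varepsilon^{1/100}$. If $|I|\ge|I_0|/2$ and $B(I)\le\varepsilon$, then $B(I')\le\varepsilon^{6/5}$, where $I'$ is obtained by removing a length $3L$ from each end of $I$.*

The claim implies the proposition. Apply it repeatedly with $\varepsilon_{k+1}=\varepsilon_k^{6/5}$. The total length removed is $6\sum_k\varepsilon_k^{1/100}=o(1)$, and $B=0$ on the remaining interval.

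To prove the claim, set
$$\ell=\min(\varepsilon,b)^{1/3},\qquad h=\ell L^{-2},\qquad Z=\varepsilon L^{-7},\qquad K=\frac{L^2Z}{h^3}=\frac{\varepsilon L}{\ell^3}.$$
Then $c\varepsilon^{1/2}\le\ell\le\varepsilon^{1/3}$. Consequently $\varepsilon\le h=o(L)$, $h^3\le Z$, and $Z/h=o(1)$.

*Step 1: two good windows.* Consider either end subinterval of $I$ of length $L$. Its first and last thirds contain times with $|\beta|\le(3\varepsilon/L)^{1/2}$. By the mean value theorem, it contains a time with $|\dot\beta|\le1$, and hence with $|\omega|\le C$. By (1),
$$|\dot\omega|\le\varsigma\dot\omega+(1-a_i)/b.$$
Between the two times just found, we thus have $\int|\dot\omega|\le C+\varepsilon/b\le C\varepsilon/\ell^3$.

By the pigeonhole principle, the second subinterval of length $L$ from each end of $I$ contains a window $J$ of length $h$ with
$$\frac1h\int_Jy\,dt\le\frac{C\varepsilon}L=CL^6Z,\qquad\int_J|\dot\omega|\,dt\le\frac{C\varepsilon h}{\ell^3L}=\frac{CZ}{h^2}.\tag{17}$$

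*Step 2: pointwise bounds.* Let $A=\max_J|\beta|$, which is $o(1)$. By (4) and (17), the oscillation of $\dot\beta$ on $J$ is at most $C(Z/h^2+A^2)$. So $\beta$ is within $C(Z/h+hA^2)$ of an affine function $\beta_0$.

Let $v_J$ be a value of $v$ on $J$. Then $\dot y=v_J\beta+o(A)$. Hence
$$y=Q+O(Z)+o(hA),$$
where $Q$ is a quadratic polynomial with $\dot Q=v_J\beta_0$. By (17) and the equivalence of norms on quadratic polynomials, $h\max_J|\dot Q|\le CZ+o(hA)$. Thus $hA\le CZ+o(hA)$, and $A\le CZ/h$. It follows that $|\dot\beta|$ and $|\ddot y|$ are at most $CZ/h^2$ on $J$.

On any subinterval of $J$ of length $L^2h$, the function $y$ is within $CL^4Z$ of each of its tangent lines. Its mean there is at most $CL^4Z$ by (17). Therefore
$$y+h|\dot y|\le CL^2Z\quad\text{on }J.$$

*Step 3: a new path.* On each window, $y$ is a $C^2$ function of $\sigma$, and $\dot\sigma\asymp1$. Apply Lemma 1 after rescaling, forward on the left window and backward on the right one. We obtain times $t_-$ and $t_+$ in the two windows and a safe path $y=Y(\sigma)$ that has the same position, heading, and curvature as the optimal path at those times.

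The new path consists of two connectors of length $O(h)$, joined by a boundary arc of length at least $c$. On the connectors,
$$|Y^{(k)}|\le CKh^{3-k},\qquad k=0,1,2,3.$$
The curvature of a graph is a smooth function of $(\sigma,Y,Y',Y'')$ that is affine in $Y''$. Since $Kh^2=o(1)$, we get
$$\tilde\kappa=\kappa+O(Kh),\qquad\tilde\kappa'=\kappa'+O(K).\tag{18}$$
The excess length of the new path, as defined in (9), satisfies
$$\tilde X\le C(Kh^4+K^2h^5)=C\big(\varepsilon\ell L^{-7}+\varepsilon^2\ell^{-1}L^{-8}\big)\le C\varepsilon^{4/3}L^{-8}.\tag{19}$$

*Step 4: a new motion.* For the optimal maneuver, let $X$ be the excess length on $[t_-,t_+]$, and put
$$\tau=t_+-t_-,\qquad E=\int_{t_-}^{t_+}(1-a_i)\,dt,\qquad G=\int_{t_-}^{t_+}(t_+-t)(1-a_i)\,dt.$$
All of $X,E,G$ are $O(\varepsilon)$. Starting from the state at $t_-$, follow the new path with the following control $\tilde a_i$.

- On the connectors, $\tilde a_i=1$ if $\varepsilon\le b$, and $\tilde a_i=1-\varepsilon$ if $\varepsilon>b$.
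- On the boundary arc, $\tilde a_i=1$, except that $\tilde a_i=0$ during the last $E$ units of time spent on it. The switching point exists by continuity.

Let $\tilde\tau$ be the duration of this motion, and define $\tilde G$ in the same way as $G$. Let $\delta$ be the integral of $1-\tilde a_i$ over the connectors. Then
$$0\le\delta\le C\varepsilon h,\qquad\tilde G\le C\delta+E(E+Ch)\le C\varepsilon h.\tag{20}$$
The travel of wheel $i$ in the optimal maneuver is $w_i(t_-)\tau+\tau^2/2-G$, and the analogous formula holds for the new motion. Both motions have the same $\Delta\sigma$. They also have the same $\Delta\theta$, because $\beta$ stays small on both. With $x=\tau-\tilde\tau$, equation (9) therefore gives
$$\Big(w_i(t_-)+\frac{\tau+\tilde\tau}2\Big)x=X+G-\tilde X-\tilde G.\tag{21}$$
In particular $x=o(1)$, so the new motion stays in the region where (6) holds.

We check that $|\tilde a_j|\le1$, using (8) and (18). On the boundary arc this follows from (6) when $\tilde a_i=1$, and $\tilde a_j=O(b)$ when $\tilde a_i=0$. On the connectors there are two cases.

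- If $\varepsilon\le b$, then $K=L=o(1)$. So $\varsigma\dot\omega$ is positive and bounded, and $\tilde a_j=1-2\varsigma b\dot\omega\in(-1,1)$.
- If $\varepsilon>b$, then $bK=\varepsilon L$ and $-CK\le\varsigma\dot\omega\le C(1+K)$. Hence $0\le\tilde a_j\le1-\varepsilon+C\varepsilon L<1$.

*Step 5: comparison.* The new motion reaches the pose at $t_+$ at time $t_+-x$. It has the same curvature there, and its wheel $i$ has speed $w_i(t_+)-x-\delta$. By Proposition 3, either $x\le0$ or $x\le C\delta$. In both cases (19)–(21) give
$$X+G\le C\varepsilon^{4/3}L^{-8}.$$
Finally, $I'\subset[t_-,t_+-L]$, so
$$B(I')\le CX+G/L\le C\varepsilon^{4/3-9/100}\le\varepsilon^{6/5}.$$
This proves the claim. ∎
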